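# An Elementary Proof of the Excess Risk Bound for Cycle-Consistent GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle-consistent generative adversarial networks learn to translate between two domains from unpaired samples. Chakraborty and Bartlett (2025) bounded their excess risk for ReLU generators and Hölder discriminators, using metric entropy estimates, pseudo-dimension bounds and the approximation theory of deep networks. We give a short proof of their theorem under the same assumptions. Beyond calculus and linear algebra, it uses only symmetrization and the bound on a finite maximum of Rademacher sums. Two observations drive it. The estimator may be compared with discontinuous maps, and one expansion of Hölder functions over a finite alphabet handles both generators and discriminators. The proof also removes the logarithmic factors from the rate and allows generators of constant depth.

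## 1 Introduction

Unpaired translation asks for maps between two data domains when only a separate sample from each is available. CycleGAN (Zhu et al., 2017) trains two generators for this task. Each should carry one distribution to the other, and each should undo the other.

Chakraborty and Bartlett (2025, Theorem 5) established a convergence rate for this method when the true maps are Hölder smooth. Their approximation step combines a partition of unity with product networks built from the squaring network of Yarotsky (2017). Their generalization step uses the entropy estimate of Kolmogorov and Tikhomirov (1961), Dudley's entropy integral, a contraction inequality, and a bound on covering numbers by pseudo-dimension. The pseudo-dimension is controlled by a theorem of Bartlett et al. (2019), which rests in turn on real algebraic geometry.

This paper proves the theorem without invoking any of these results. Its contributions are as follows.

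- **Discontinuous comparison maps.** The empirical objective evaluates the generators at finitely many points, and on a finite set ReLU networks reproduce jumps exactly. Approximation therefore reduces to table lookup and long multiplication, with no gluing across cell boundaries.
- **One expansion, used twice.** A Hölder function has a digit expansion whose digits come from a fixed finite set of polynomials. Truncating it gives the generators. Summing it term by term controls the discriminators.
- **A direct count.** We count the rounded outputs of all networks on the sample, using a one-paragraph bound on sign patterns. The same count covers the translation and cycle losses.
- **No logarithmic loss.** The argument yields the original exponent without logarithmic factors, using smaller networks.

## 2 Background

### 2.1 Related Works

The closest work is Chakraborty and Bartlett (2025), whose setting we keep, along with the usual split into approximation and generalization errors. Chakrabarty and Das (2022) studied cycle-consistent models under smoothness assumptions on densities. Sun et al. (2024) treated norm-constrained networks and obtained a different rate. Huang et al. (2022) analyzed ordinary GANs under Hölder metrics.

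The devices used below have precedents, and the contribution is their combination into a short, complete proof. Multiscale piecewise polynomials with rounded coefficients go back to Birman and Solomjak (1967) and were used for networks by Siegel (2023). Summing sampling errors over dyadic scales is an explicit form of chaining, as in Dudley (1969). Lemma 8 is a weak form of the bound of Warren (1968), proved with a perturbation borrowed from the critical point method (Basu et al., 2006). Applying such a bound layer by layer is due to Bartlett et al. (1998).

On the approximation side, simulating threshold gates on finite sets is familiar from VC-dimension lower bounds (Koiran and Sontag, 1997). Liang and Srikant (2017) multiply digit by digit, and Lu et al. (2021) retrieve Taylor coefficients from a cell index. Saving a logarithm by reusing a dictionary of local patterns is the idea of Yarotsky (2017, Theorem 2), with roots in circuit synthesis (Shannon, 1949). The rate in Lemma 7 is not new: Nagler (2026) attains it uniformly and with bounded weights, by a considerably longer construction, and deduces regression rates free of logarithms.

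### 2.2 Notations

Write $a\wedge b=\min\{a,b\}$ and $\sigma(v)=\max\{v,0\}$. Vectors carry the maximum norm. The push-forward of $\rho$ by $g$ is $g_\sharp\rho$, and $\|\rho-\rho'\|_{\mathcal D}=\sup_{D\in\mathcal D}|\int D\,d(\rho-\rho')|$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters of the problem, but never on sample sizes or network sizes.

**Definition 1 (Neural networks).** The class $\mathcal{RN}(L,W,R)$ consists of the maps $A_\ell\circ\sigma\circ\cdots\circ\sigma\circ A_1$ with $\ell\le L$ that are bounded by $R$ on the unit cube. The $A_i$ are affine and have at most $W$ nonzero matrix and bias entries in total. These entries, the *weights*, may be arbitrarily large.

**Definition 2 (Hölder functions).** For $\gamma>0$, let
$$\|f\|_{\mathcal H^\gamma}=\sum_{|s|\le\lfloor\gamma\rfloor}\|\partial^sf\|_\infty+\sum_{|s|=\lfloor\gamma\rfloor}\sup_{x\ne y}\frac{|\partial^sf(x)-\partial^sf(y)|}{\|x-y\|^{\gamma-\lfloor\gamma\rfloor}},$$
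summed over components if $f$ is vector valued. The set $\mathcal H^\gamma(\mathcal S_1,\mathcal S_2,C)$ consists of the maps $\mathcal S_1\to\mathcal S_2$ of norm at most $C$. Abbreviate $\mathcal H^\gamma_p=\mathcal H^\gamma([0,1]^p,\mathbb R,1)$.

Every $f\in\mathcal H^\gamma_p$ satisfies $|f|\le1$ and $|f(x)-f(y)|\lesssim\|x-y\|^{\gamma\wedge1}$. By Taylor's theorem, on any subcube of side $h$ it is within $O(h^\gamma)$ of a polynomial of degree less than $\gamma$.

We use two textbook inequalities. Let $\xi_1,\dots,\xi_n$ be independent uniform signs. For i.i.d. $Z_i$ independent of the signs, and a uniformly bounded class of continuous functions $h$ on a cube,
$$\mathbb E\sup_h\Big|\frac1n\sum_ih(Z_i)-\mathbb Eh(Z_1)\Big|\le2\,\mathbb E\sup_h\Big|\frac1n\sum_i\xi_ih(Z_i)\Big|\tag{1}$$
(van der Vaart and Wellner, 1996, Lemma 2.3.1). For a finite set $A\subset[-B,B]^n$,
$$\mathbb E\max_{a\in A}\Big|\frac1n\sum_i\xi_ia_i\Big|\le B\Big(1\wedge\sqrt{2\log(2|A|)/n}\Big)\tag{2}$$
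(Shalev-Shwartz and Ben-David, 2014, Lemma 26.8, applied to $A\cup-A$).

### 2.3 An Overview of CycleGANs

Let $\mu$ and $\nu$ be distributions on $\mathcal X=[0,1]^d$ and $\tilde{\mathcal X}=[0,1]^{\tilde d}$. The discriminator classes are $\mathcal D=\mathcal H^\beta_d$ and $\tilde{\mathcal D}=\mathcal H^{\tilde\beta}_{\tilde d}$. Fix $\lambda\ge0$ and nonnegative costs $c,\tilde c$. For generators $G:\tilde{\mathcal X}\to\mathcal X$ and $F:\mathcal X\to\tilde{\mathcal X}$, the objective is
$$\begin{aligned}V(G,F)={}&\|\mu-G_\sharp\nu\|_{\mathcal D}+\|\nu-F_\sharp\mu\|_{\tilde{\mathcal D}}\\&+\lambda\int c(x,G(F(x)))\,d\mu(x)+\lambda\int\tilde c(y,F(G(y)))\,d\nu(y).\end{aligned}$$

**A1.** *The data are two independent i.i.d. samples, $X_1,\dots,X_n\sim\mu$ and $\tilde X_1,\dots,\tilde X_m\sim\nu$.*

Let $\hat V$ be the objective with the empirical measures $\hat\mu,\hat\nu$ in place of $\mu,\nu$. The estimator $(\hat G,\hat F)$ minimizes $\hat V$ over network classes $\mathcal G\times\mathcal F$, and its excess risk is $\mathfrak R(\hat G,\hat F)=V(\hat G,\hat F)$. As the definition of $V$ requires, members of these classes are understood to map one cube into the other. Enforcing this by clipping the outputs would add one layer and $O(1)$ weights, and would not affect the argument.

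## 3 Theoretical Analyses

### 3.1 Assumptions and Main Result

The remaining assumptions are also those of Chakraborty and Bartlett.

**A2.** *For some $G^\star\in\mathcal H^\alpha(\tilde{\mathcal X},\mathcal X,C)$ and $F^\star\in\mathcal H^{\tilde\alpha}(\mathcal X,\tilde{\mathcal X},\tilde C)$, the pairs $(X,F^\star(X))$ and $(G^\star(\tilde X),\tilde X)$ have the same law, where $X\sim\mu$ and $\tilde X\sim\nu$.*

**A3.** *The costs $c$ and $\tilde c$ are Lipschitz and vanish on the diagonal.*

Put $N=n\wedge m$ and
$$s_g=\frac{\tilde d}{\alpha(\tilde\alpha\wedge\beta\wedge1)},\qquad s_f=\frac{d}{\tilde\alpha(\alpha\wedge\tilde\beta\wedge1)},\qquad\kappa=\max\Big\{2+s_g,\ 2+s_f,\ \frac d\beta,\ \frac{\tilde d}{\tilde\beta}\Big\}.$$

**Theorem 3 (Main Theorem).** *Assume A1–A3. There are $L_0$ and $n_0$, depending only on $d,\tilde d,\alpha,\tilde\alpha,\beta,\tilde\beta$, with the following property. Let $N\ge n_0$, $\mathcal G=\mathcal{RN}(L_g,W_g,2C)$ and $\mathcal F=\mathcal{RN}(L_f,W_f,2\tilde C)$, where*
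$$L_g=L_f=L_0,\qquad W_g=\Big\lceil\frac{N^{s_g/(2+s_g)}}{\log N}\Big\rceil,\qquad W_f=\Big\lceil\frac{N^{s_f/(2+s_f)}}{\log N}\Big\rceil.$$
*Then*
$$\mathbb E\,\mathfrak R(\hat G,\hat F)\lesssim N^{-1/\kappa}.$$

### 3.2 Inference from the Main Result

**Network sizes.** The exponents in $W_g$ and $W_f$ equal $\tilde d/(\tilde d+2(\tilde\alpha\wedge\beta\wedge1)\alpha)$ and $d/(d+2(\alpha\wedge\tilde\beta\wedge1)\tilde\alpha)$. The networks therefore meet the size bounds of Chakraborty and Bartlett's Theorem 5, and Theorem 3 implies that theorem in full. Inequality (4) below also covers their particular choice of logarithmic depth, with logarithmic factors in the rate as in their proof.

**Smooth models.** Suppose $\beta=\tilde\beta=1$, $d,\tilde d\ge3$, $\alpha\ge\tilde d/(\tilde d-2)$ and $\tilde\alpha\ge d/(d-2)$. Then the expected Wasserstein-1 translation error is $O(N^{-1/\max\{d,\tilde d\}})$.

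**Inexact minimization.** If $(\hat G,\hat F)$ minimizes $\hat V$ only to within $\eta$, the same proof adds $\eta$ to the bound. In particular, the minimum need not be attained.

## 4 Proof of the Main Result

This section states the lemmas and deduces Theorem 3. Appendix A proves every lemma. We begin by enlarging the set of maps with which the estimator can be compared.

**Definition 4.** A map is *finitely realized* by a class if, on each finite subset of its domain, it coincides with some member of the class.

**Lemma 5 (Oracle Inequality).** *Let $G_0$ and $F_0$ be finitely realized by $\mathcal G$ and $\mathcal F$. Put $\epsilon_g=\|G_0-G^\star\|_\infty$ and $\epsilon_f=\|F_0-F^\star\|_\infty$. Then*
$$\mathfrak R(\hat G,\hat F)\lesssim\epsilon_g^{\tilde\alpha\wedge\beta\wedge1}+\epsilon_f^{\alpha\wedge\tilde\beta\wedge1}+\hat V(G^\star,F^\star)+\sup_{\mathcal G\times\mathcal F}|V-\hat V|.$$

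### 4.1 Approximation Error

Split $[0,1]$ into the intervals $[i2^{-j},(i+1)2^{-j})$, closing the last one at $1$. Their products partition $[0,1]^p$ into $2^{jp}$ *cells of level $j$*. If the cell containing $x$ has lower corner $2^{-j}z$, the *local coordinate* of $x$ is $u_j(x)=2^jx-z\in[0,1]^p$.

Given a finite set $\mathcal A$ of polynomials, let $\mathcal P_j$ consist of the functions that equal $P_Q\circ u_j$ on each level-$j$ cell $Q$, for some $P_Q\in\mathcal A$. These functions are bounded uniformly in $j$, and $|\mathcal P_j|\le|\mathcal A|^{2^{jp}}$.

**Lemma 6 (Digit Expansion).** *There is a finite set $\mathcal A$ of polynomials of degree less than $\gamma$, containing $0$ and $1$ and depending only on $p,\gamma$, such that every $f\in\mathcal H^\gamma_p$ can be written as*
$$f=\sum_{j\ge0}2^{-j\gamma}f_j,\qquad f_j\in\mathcal P_j.\tag{3}$$

Evaluating a partial sum of (3) by table lookup gives the comparison maps.

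**Lemma 7.** *There are $L_0,W_0\ge2$, depending only on $p,q,\gamma$, with the following property. For every $f\in\mathcal H^\gamma([0,1]^p,[0,1]^q,C)$ and $W\ge W_0$, some map $g$ finitely realized by $\mathcal{RN}(L_0,W,2C)$ satisfies*
$$\|f-g\|_\infty\lesssim(W\log W)^{-\gamma/p}.$$
*The realizing networks take values in $[0,1]^q$.*

### 4.2 Generalization Bound

Since the weights are unbounded, we discretize the outputs of the networks. The number of possibilities is governed by signs of polynomials.

**Lemma 8.** *Let $P_1,\dots,P_K$ be polynomials of degree at most $L$ on $\mathbb R^W$. The vector $(\mathbf 1\{P_i(\theta)\ge0\})_{i\le K}$ takes at most $(2KL+1)^W$ values as $\theta$ varies.*

In the next two lemmas, $\mathcal K$ is any class of networks from $[0,1]^p$ to $[0,1]^q$ with depth at most $L$ and at most $W$ weights.

**Lemma 9.** *For any $x_1,\dots,x_n\in[0,1]^p$ and any integer $M\ge2$,*
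$$\log\big|\{(\lfloor Mg(x_i)\rfloor)_{i\le n}:g\in\mathcal K\}\big|\lesssim LW\log(nMLW),$$
*where the floor is taken coordinatewise.*

Together, this count and the expansion (3) reduce every supremum we need to finite maxima.

**Lemma 10.** *Let $\hat\rho$ be the empirical measure of $n\ge3$ i.i.d. draws from a law $\rho$ on $[0,1]^p$. Let $\kappa>2$ with $\kappa\ge q/\gamma$, and let $\psi$ be a fixed Lipschitz function on $[0,1]^{p+q}$. Then*
$$\text{(a)}\qquad\mathbb E\sup_{g\in\mathcal K}\Big|\int\psi(x,g(x))\,d(\hat\rho-\rho)(x)\Big|\lesssim\sqrt{\frac{LW\log n}{n}},$$
$$\text{(b)}\qquad\mathbb E\sup_{g\in\mathcal K}\|g_\sharp\hat\rho-g_\sharp\rho\|_{\mathcal H^\gamma_q}\lesssim\sqrt{\frac{LW\log n}{n}}+n^{-1/\kappa}.$$

### 4.3 Proof of Theorem 3

Take $L_0,W_0$ large enough for Lemma 7 to apply to both $G^\star$ and $F^\star$. For now, allow any $N\ge3$, $L_g,L_f\ge L_0$ and $W_g,W_f\ge W_0$. Put
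$$L=L_g+L_f,\qquad W=W_g+W_f,\qquad\delta=\sqrt{LW\log N/N}+N^{-1/\kappa}.$$
We bound the terms in Lemma 5.

By the triangle inequality, $|V(G,F)-\hat V(G,F)|$ is at most
$$\|\hat\mu-\mu\|_{\mathcal D}+\|G_\sharp\hat\nu-G_\sharp\nu\|_{\mathcal D}+\lambda\Big|\int c(x,G(F(x)))\,d(\hat\mu-\mu)(x)\Big|$$
plus the three terms with the domains exchanged. Lemma 10(b) applies to the first term with $\mathcal K=\{\mathrm{id}\}$ and to the second with $\mathcal K=\mathcal G$. Lemma 10(a) applies to the third, because on the cube $G\circ F=G\circ\sigma\circ F$ is a network with depth at most $L$ and at most $W$ weights. Since $(\log t)/t$ decreases for $t\ge3$, we get $\mathbb E\sup|V-\hat V|\lesssim\delta$.

By A2, the pair $(X,F^\star(X))$ lies almost surely in $\{(x,y):x=G^\star(y)\}$. Thus $G^\star(F^\star(X))=X$ almost surely, and likewise $F^\star(G^\star(\tilde X))=\tilde X$. The cycle terms of $\hat V(G^\star,F^\star)$ therefore vanish almost surely. Moreover, $\hat\mu$ and $G^\star_\sharp\hat\nu$ are both empirical measures of i.i.d. samples from $\mu$. Lemma 10(b) with $\mathcal K=\{\mathrm{id}\}$ puts each within $O(\delta)$ of $\mu$ in expectation. The other domain is symmetric, so $\mathbb E\hat V(G^\star,F^\star)\lesssim\delta$.

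Finally, Lemma 7 supplies $G_0$ and $F_0$ with $\epsilon_g\lesssim(W_g\log W_g)^{-\alpha/\tilde d}$ and $\epsilon_f\lesssim(W_f\log W_f)^{-\tilde\alpha/d}$. Lemma 5 now gives
$$\mathbb E\,\mathfrak R(\hat G,\hat F)\lesssim(W_g\log W_g)^{-1/s_g}+(W_f\log W_f)^{-1/s_f}+\sqrt{\frac{LW\log N}{N}}+N^{-1/\kappa}.\tag{4}$$

Take the sizes in the theorem, and choose $n_0\ge3$ so that $W_g,W_f\ge W_0$ whenever $N\ge n_0$. Then $L=O(1)$ and
$$W_g\log W_g\asymp W_g\log N\asymp N^{s_g/(2+s_g)},$$
and similarly for $W_f$. The right side of (4) is of order $N^{-1/(2+s_g)}+N^{-1/(2+s_f)}+N^{-1/\kappa}\le3N^{-1/\kappa}$. ∎

## 5 Conclusions

The excess risk bound for cycle-consistent GANs follows from a digit expansion of Hölder functions and a count of rounded network outputs. Constant depth suffices, and the rate needs no logarithmic factor.

The comparison networks may have very large weights. The theorem permits this, but classes with a prescribed weight bound would need a different approximation lemma, such as that of Nagler (2026). We have not addressed how to compute the estimator, or whether the exponent $1/\kappa$ is optimal in every regime.

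## References

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20.

Bartlett, P. L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10.

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer, second edition.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73.

Chakrabarty, A. and Das, S. (2022). On translation and reconstruction guarantees of the cycle-consistent generative adversarial networks. *Advances in Neural Information Processing Systems*, 35.

Chakraborty, S. and Bartlett, P. L. (2025). Statistical guarantees for unpaired image-to-image cross-domain analysis using GANs. *AISTATS*, PMLR 258:2404–2412.

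Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40.

Huang, J., Jiao, Y., Li, Z., Liu, S., Wang, Y., and Yang, Y. (2022). An error analysis of generative adversarial networks for learning distributions. *Journal of Machine Learning Research*, 23.

Koiran, P. and Sontag, E. D. (1997). Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. *American Mathematical Society Translations*, 17.

Liang, S. and Srikant, R. (2017). Why deep neural networks for function approximation? *ICLR*.

Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

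Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

Shannon, C. E. (1949). The synthesis of two-terminal switching circuits. *Bell System Technical Journal*, 28.

Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *Journal of Machine Learning Research*, 24.

Sun, L., Shen, D., and Feng, H. (2024). Theoretical insights into CycleGAN: Analyzing approximation and estimation errors in unpaired data generation. arXiv:2407.11678.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94.

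Zhu, J.-Y., Park, T., Isola, P., and Efros, A. A. (2017). Unpaired image-to-image translation using cycle-consistent adversarial networks. *ICCV*.

## A Proofs from Section 4

### A.1 Proof of Lemma 5

Choose $G\in\mathcal G$ equal to $G_0$ at all the points $\tilde X_j$ and $F_0(X_i)$. Choose $F\in\mathcal F$ equal to $F_0$ at all the points $X_i$ and $G_0(\tilde X_j)$. Then $\hat V(\hat G,\hat F)\le\hat V(G,F)=\hat V(G_0,F_0)$, so
$$\mathfrak R(\hat G,\hat F)\le\hat V(G_0,F_0)+\sup_{\mathcal G\times\mathcal F}|V-\hat V|.$$
Now replace $(G_0,F_0)$ by $(G^\star,F^\star)$. The translation terms change by $O(\epsilon_g^{\beta\wedge1}+\epsilon_f^{\tilde\beta\wedge1})$. By A3, the first cycle term changes by at most a constant times
$$\|G_0\circ F_0-G^\star\circ F_0\|_\infty+\|G^\star\circ F_0-G^\star\circ F^\star\|_\infty\lesssim\epsilon_g+\epsilon_f^{\alpha\wedge1}.$$
Likewise, the second changes by $O(\epsilon_f+\epsilon_g^{\tilde\alpha\wedge1})$. Since $\epsilon_g,\epsilon_f\le1$, the smallest exponents dominate. ∎

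### A.2 Proofs from Section 4.1

#### A.2.1 Proof of Lemma 6

We construct the partial sums $S_j$ of (3) recursively, starting from $S_{-1}=0$. On a level-$j$ cell $Q$, take a polynomial $\pi_Q$ of degree less than $\gamma$ with $|f-\pi_Q|\lesssim2^{-j\gamma}$. Write $2^{j\gamma}(\pi_Q-S_{j-1})$ on $Q$ as a polynomial in $u_j$, and round its coefficients to integers to obtain $P_Q$. Set $f_j=P_Q\circ u_j$ on $Q$, and $S_j=S_{j-1}+2^{-j\gamma}f_j$.

Rounding changes the polynomial by $O(1)$ on the unit cube. So $|S_j-\pi_Q|\lesssim2^{-j\gamma}$ on $Q$, whatever $S_{j-1}$ was. Hence $\|f-S_j\|_\infty\le B2^{-j\gamma}$ for all $j\ge-1$, with $B=B(p,\gamma)\ge1$. The series therefore converges to $f$, and
$$|f_j|=2^{j\gamma}|S_j-S_{j-1}|\le B(1+2^\gamma).$$
Let $\mathcal A$ consist of all integer polynomials of degree less than $\gamma$ bounded by $B(1+2^\gamma)$ on the unit cube. It contains every $P_Q$. It is finite because norms on a finite-dimensional space are equivalent. ∎

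#### A.2.2 Proof of Lemma 7

Let $T=2^{kp}$ with $k$ a large integer, and let $r=\lceil\gamma\rceil+1$. A *program* is a sequence of instructions whose length is bounded in terms of $p,q,\gamma$. Each instruction computes a number from the inputs and earlier numbers, either by an affine map or by
$$(u,y)\mapsto\phi(u)\,y,\qquad\text{where }\phi(u)=b_0+\sum_{i=1}^Tb_i\mathbf 1\{u\ge a_i\}$$
is a fixed step function.

**Step 1: Programs are finitely realized by networks.** For fixed real $v,y$ and all sufficiently large $t$,
$$\mathbf 1\{v\ge0\}\,y=\sigma(t^2v+t+y)-\sigma(t^2v+t).$$
Indeed, both arguments are eventually positive if $v\ge0$, and eventually negative otherwise. On a finite set of inputs, a program meets only finitely many pairs $(v,y)=(u-a_i,y)$, so one $t$ serves for all of them. Each instruction is then a layer of $O(T)$ units.

Carry each stored number $w$ as the pair $\sigma(w),\sigma(-w)$, and between instructions insert a layer of width $O(1)$ holding only these pairs. The resulting network has depth $O(1)$ and $O(T)$ weights, even if zero entries are counted.

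**Step 2: Programs evaluate piecewise polynomials.** Let $h_1,\dots,h_K$ be bounded by $O(1)$, and polynomial of degree less than $\gamma$ on each level-$j$ cell. Suppose $K2^{jp}\le T$. We claim that a program computes $(i,x)\mapsto h_i(x)$ with error $O(T^{-r})$.

Step functions of the coordinates of $x$ give the integer vector $z$ labelling its cell, and hence $u_j(x)=2^jx-z$. An affine map encodes $(i,z)$ injectively in $\{1,\dots,T\}$, and every function on this set extends to a step function. The program can thus look up the coefficients of $h_i$ on this cell, as a polynomial in $u_j(x)$. They are $O(1)$ by equivalence of norms.

It remains to multiply them by coordinates of $u_j(x)$. For $u\in[0,1]$,
$$uy=T^{-1}\lfloor Tu\rfloor y+T^{-1}u'y,\qquad u'=Tu-\lfloor Tu\rfloor\in[0,1],$$
and $\lfloor Tu\rfloor=\sum_{i=1}^T\mathbf 1\{u\ge i/T\}$ is a step function. Apply this identity $r$ times and drop the remainder. In $O(1)$ instructions this computes $\bar uy$, where $\bar u\in[0,1]$ depends only on $u$ and $|u-\bar u|\le T^{-r}$. The program therefore evaluates the polynomial exactly at a point of the cube within $T^{-r}$ of $u_j(x)$. This proves the claim.

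**Step 3: Truncating the expansion.** Let $S_j$ be the partial sums of (3) for one component of $f/C$. Let $l$ be the largest integer with $|\mathcal A|^{2^{lp+1}}2^{lp}\le T$, so that $2^{lp}\asymp\log T$. The dictionary
$$\mathcal B=\Big\{\sum_{i=1}^l2^{-i\gamma}h_i:h_i\in\mathcal P_i\Big\}$$
has at most $|\mathcal A|^{2^{lp+1}}$ members, all bounded by $O(1)$. Since $u_{k+i}=u_i\circ u_k$, on each level-$k$ cell $Q$ we have
$$S_{k+l}=S_k+2^{-k\gamma}h_Q\circ u_k\qquad\text{for some }h_Q\in\mathcal B.$$
Compute $S_k(x)$ by Step 2 with $K=1$ and $j=k$. From the label of the cell $Q$ containing $x$, look up the position of $h_Q$ in $\mathcal B$. Then compute $h_Q(u_k(x))$ by Step 2 with $K=|\mathcal B|$ and $j=l$. This approximates the component with error
$$O\big(2^{-(k+l)\gamma}+T^{-r}\big)=O\big((T\log T)^{-\gamma/p}\big).$$

Do this for every component and multiply by $C$. Append the clipping map $v\mapsto\sigma(v)-\sigma(v-(1\wedge C))$ to each output of the program and of its realizing networks. Clipping does not increase the error, since $f$ takes values in $[0,1\wedge C]^q$, and it gives the networks the required range. Finally, take $k$ as large as the $O(T)$ bound of Step 1 allows within $W$ weights. For $W\ge W_0$ this gives $T\asymp W$. ∎

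### A.3 Proofs from Section 4.2

#### A.3.1 Proof of Lemma 8

Choose a set $\Theta$ containing one point for each value of the vector. After adding a small positive constant to every $P_i$, these values are unchanged and no $P_i$ vanishes on $\Theta$. Put
$$J=2KL,\qquad P=\prod_iP_i^2,\qquad H(\theta)=P(\theta)-\epsilon\sum_{j=1}^W\theta_j^{J+2},$$
with $\epsilon>0$ so small that $H>0$ on $\Theta$. Since $\deg P\le J$ and $J$ is even, $H$ tends to $-\infty$ at infinity.

For each $\theta^0\in\Theta$, the function $H$ therefore attains a positive maximum on the closed set $\{\theta:P_i(\theta)P_i(\theta^0)\ge0\text{ for all }i\}$. At a maximizer $P>0$, so all these inequalities are strict. The maximizer is thus a critical point of $H$ at which each $P_i$ has the same sign as at $\theta^0$. We obtain a set $Z$ of $|\Theta|$ distinct points satisfying
$$\theta_j^{J+1}=\frac{\partial_jP(\theta)}{\epsilon(J+2)},\qquad j=1,\dots,W.$$
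Substituting the right side for the left lowers the total degree of a monomial. Hence every polynomial agrees on $Z$ with a combination of the $(J+1)^W$ monomials whose exponents are all at most $J$. Polynomials interpolate every function on a finite set, so $|Z|\le(J+1)^W$. ∎

#### A.3.2 Proof of Lemma 9

Delete the hidden units with no nonzero outgoing weight, and pad with zero units, so that each hidden layer has width $W$. There are then $\exp(O(W\log(2LW)))$ choices for the depth and the positions of the weights. Fix one choice, and let $\theta\in\mathbb R^W$ list the weights.

We partition $\mathbb R^W$ in at most $L$ rounds, one per layer. Suppose that on each current piece, every unit before layer $\ell$ has a fixed state, active or inactive, at each $x_i$. On that piece, the outputs of the $\ell$-th affine map at the $x_i$ are polynomials in $\theta$ of degree at most $\ell$.

- If the layer is hidden, split the piece according to which of these $nW$ polynomials are nonnegative. This fixes the states in layer $\ell$.
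- If it is the output layer, split according to which of the $nqM$ polynomials $Mg_j(x_i)-t$, with $t\in\{1,\dots,M\}$, are nonnegative. This fixes every $\lfloor Mg(x_i)\rfloor$ for $g\in\mathcal K$.

By Lemma 8, each round multiplies the number of pieces by at most $(2n(W+qM)L+1)^W$. Taking logarithms finishes the proof. ∎

#### A.3.3 Proof of Lemma 10

Both left sides are $O(1)$, so assume $LW\le n$. Apply (1) and condition on the sample $Z_1,\dots,Z_n$. Let $M=\lceil n^{1/(\gamma\wedge1)}\rceil$ and replace each $g(Z_i)$ by $y_i=\lfloor Mg(Z_i)\rfloor/M\in[0,1]^q$. This changes $\psi(Z_i,g(Z_i))$, and $D(g(Z_i))$ for every $D\in\mathcal H^\gamma_q$, by $O(1/n)$. By Lemma 9, the array $y=(y_i)$ ranges over a set $\mathcal Y$ with $\log|\mathcal Y|\lesssim LW\log n$. Part (a) now follows from (2).

For (b), expand $D=\sum_j2^{-j\gamma}D_j$ by Lemma 6 in dimension $q$. As $D$ and $y$ vary, $(D_j(y_i))_{i\le n}$ ranges over at most $|\mathcal A|^{2^{jq}}|\mathcal Y|$ vectors with entries $O(1)$. Applying (2) to each term gives
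$$\mathbb E_\xi\sup_{D,y}\Big|\frac1n\sum_i\xi_iD(y_i)\Big|\lesssim\sum_{j\ge0}2^{-j\gamma}\Big(\sqrt{\frac{LW\log n}{n}}+\min\Big\{1,\sqrt{\frac{2^{jq}}{n}}\Big\}\Big).$$
The first summands total $O(\sqrt{LW\log n/n})$. Since $\gamma\ge q/\kappa$, the second summands total at most
$$n^{-1/2}\sum_{j:\,2^{jq}\le n}(2^{jq})^{1/2-1/\kappa}+\sum_{j:\,2^{jq}>n}(2^{jq})^{-1/\kappa}.$$
As $\kappa>2$, the first geometric series is dominated by its last term, and the second by its first. Both contributions are $O(n^{-1/\kappa})$. ∎
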